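# Self-influence is communication in noisy gradient training

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much influence individual training examples must have for a task to be learned. Experiments on looped transformers suggest that difficulty alone raises TracIn self-influence, even without a long tail of rare examples. We characterise the necessary self-influence for gradient training with Gaussian noise, for any architecture and any number of epochs. Up to a constant factor, a logarithmic term and a polynomial change in sample size, it equals *the number of bits that a learner must receive from each example*. The proof rests on a new inequality that bounds the effect of replacing an entire training set by effects measured on single examples. For parities of $r$ out of $n$ uniform bits, learned from $N$ examples, the necessary self-influence is $n/N^{\Theta(1/r)}$ up to lower-order terms. With polynomially many examples, it is already of the order of an example's full length at $r=\log n$.

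## 1 Introduction

Data attribution asks how much each training example contributes to a model. TracIn (Pruthi et al., 2020) answers by summing gradient inner products along the training trajectory. The score of an example on itself, its *self-influence*, is a common proxy for memorisation. The usual explanation for memorisation is statistical: a learner that sees a subpopulation only once must retain what it saw (Feldman, 2020; Brown et al., 2021).

Kaissis et al. (2026) report an effect that this explanation does not cover. In a looped transformer trained on Sudoku, hard puzzles have about twice the median self-influence of easy ones, although the data have no long tail. They suggest that optimisation itself ties self-influence to difficulty. This raises a general question. Which property of a task forces self-influence to be large, and can a better architecture or optimiser avoid it?

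**Why communication?** An example affects training only through its gradients, which reach the optimiser with noise. Self-influence is the total energy of this signal, so one may hope to convert it into bits. The obstacle is that all $N$ examples share one noise source. Giving each example its own share of the noise multiplies its signal-to-noise ratio by $N$, as in the reduction of Asi et al. (2026). For $n$-bit examples, that argument stops giving information once $N$ exceeds $n$. We replace the factor $N$ by the constant $9$, at a polynomial cost in sample size.

**Contributions**

- **Subadditivity of influence.** The square root of the effect of replacing all examples is at most the sum of the square roots of single-example effects, each measured against the same reference (Theorem 1).
- **A characterisation at every scale.** Training with self-influence $B$ and learning from $\Theta(B)$ bits per example simulate each other, up to logarithmic terms, on every finite family of distributions (Theorem 2).
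- **Difficulty without rarity.** We obtain nearly linear lower bounds on self-influence for sparse parities and single-index models with uniform inputs (Theorems 3 and 4). For parities, the bound holds even though leave-one-out memorisation can be exponentially small.

## 2 Background

**TracIn.** For weights $\mathbf w_k$, learning rates $\eta_k$ and loss $\ell$, the self-influence of an example $z$ is

$$\operatorname{TracIn}(z,z)=\sum_{k=1}^K\eta_k\|\nabla\ell(\mathbf w_k;z)\|^2 .$$

We take a checkpoint at every step. A lower bound needs a unit of scale, since exact arithmetic can encode an example in an arbitrarily small gradient. Our unit is the noise level.

**Noisy gradient training.** Throughout, spaces are standard Borel, maps are measurable, and $\operatorname{TV}$ is total variation distance.

**Definition 1 (Trainer).** A *trainer* on examples $z_1,\dots,z_N\in\mathcal Z$ has an independent random seed $\omega$ and runs for $K$ steps. At step $k$, it uses $\omega,\mathbf a_1,\dots,\mathbf a_{k-1}$ to choose maps $g_{k,i}:\mathcal Z\to\mathbb R^p$ and sampling rates $q_{k,i}\in[0,1]$. It then receives

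$$\mathbf a_k=\sum_{i=1}^N\mathbb 1[u_{k,i}\le q_{k,i}]\,g_{k,i}(z_i)+\xi_k. \tag{1}$$

The noises $\xi_k\sim\mathcal N(0,I_p)$ and the coins $u_{k,i}\sim\mathrm{Unif}(0,1]$ are independent and hidden. The output is any function of the *transcript* $A=(\omega,\mathbf a_1,\dots,\mathbf a_K)$. Put

$$S_i(z)=\sum_{k=1}^K q_{k,i}^2\|g_{k,i}(z)\|^2 .$$

The *self-influence* of example $i$ is $S_i(z_i)$. The trainer has *budget* $B$ if $S_i(z)\le B$ for all $i$, all $z$ and all transcripts.

For example, stochastic gradient Langevin dynamics (Welling & Teh, 2011) with sampling rate $q$ is

$$\mathbf w_{k+1}=\mathbf w_k-\frac{\eta_k}{q}\sum_i\mathbb 1[u_{k,i}\le q]\,\nabla\ell(\mathbf w_k;z_i)-\sigma\sqrt{\eta_k}\,\xi_k .$$

This is a trainer with $g_{k,i}=\sqrt{\eta_k}\,\nabla\ell(\mathbf w_k;\cdot)/(\sigma q)$, and

$$S_i(z_i)=\operatorname{TracIn}(z_i,z_i)/\sigma^2. \tag{2}$$

Definition 1 also covers fixed or shuffled batches, truncated backpropagation, and optimisers such as Adam applied to the noisy gradient. None of our bounds depends on $p$ or $K$.

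If all rates lie in $\{0,1\}$, set $\kappa=9$. Otherwise we assume that $\|g_{k,i}\|\le\Gamma$ whenever $0<q_{k,i}<1$, for a fixed constant $\Gamma$, and set $\kappa=(e^{9\Gamma^2}-1)/\Gamma^2\ge9$. Theorem 1 does not use this assumption.

We write $\mathsf{Run}(P_1,\dots,P_N)$ for the law of $A$ when $z_i\sim P_i$ independently, and $\mathsf{Run}(P)$ when all $P_i=P$.

**Remark 1.** A budget can be imposed on any trainer, as in Feldman & Zrnic (2021). Replace $g_{k,i}(z)$ by zero whenever $\sum_{j\le k}q_{j,i}^2\|g_{j,i}(z)\|^2>B$. With the same randomness, this *filtered* trainer reproduces every run in which all $S_i(z_i)\le B$. Our results therefore apply to the self-influence actually observed.

**Learning from short messages.** A *$b$-bit protocol* processes independent examples one at a time. For each example, it uses its randomness and the earlier messages to choose a function $\mathcal Z\to\{0,1\}^b$. It sees only the value of that function and never revisits the example (Ben-David & Dichterman, 1998; Steinhardt et al., 2016).

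## 3 Self-influence is communication

**Probing one example.** Let $\mathbf G_i\in\mathbb R^{Kp}$ stack the $K$ contributions of example $i$ to (1), and let $\xi$ stack the noises. Fix reference distributions $Q_1,\dots,Q_N$.

**Definition 2 (Probe).** To *probe* position $i$ with an example $z$, run the trainer with $z_i=z$ and independent $z_j\sim Q_j$ for $j\ne i$. The output $Y$ consists of the seed, the other examples and their coins, and nine noisy copies

$$\mathbf o^{(l)}=\mathbf G_i+\xi^{(l)},\qquad l=1,\dots,9.$$

Here $\xi^{(1)}=\xi$ is the training noise, and the other eight noises are fresh standard Gaussians. For a distribution $P_i$, let $\Delta_i$ be the total variation distance between the laws of $Y$ under $z\sim P_i$ and under $z\sim Q_i$.

Note that $Y$ determines $A$ recursively through (1).

**Theorem 1 (Subadditivity of influence).** For every trainer and all distributions $P_i,Q_i$,

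$$\sqrt{\operatorname{TV}\big(\mathsf{Run}(P_1,\dots,P_N),\,\mathsf{Run}(Q_1,\dots,Q_N)\big)}\;\le\;\sum_{i=1}^N\sqrt{\Delta_i}.$$

*Proof.* See Appendix B. ∎

The important feature is that each $\Delta_i$ is measured while *all other examples come from the reference*. For general algorithms, such measurements say little about the whole dataset. Consider the algorithm that reports whether $N\gg n$ labels agree with some parity of $n$ bits. If the other labels are random, one correctly labelled example almost never changes its answer. Labelling all examples correctly almost always does.

The proof replaces the examples one at a time. The examples already replaced can steer later updates, and this must be controlled. We do so by adding noisy observations to the transcript. A particular linear combination of them bounds the cost of the next replacement, through a formula that does not depend on the distribution of the other examples.

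**From probes to bits.** Self-influence limits what a probe can convey.

**Lemma 1.** Suppose that $S_i(z)\le B$ for all $z$ and all transcripts.

1. There is a law $\nu$, independent of $z$, under which the probe output has a density $L(Y,z)$ with $\int L(Y,z)^2\,d\nu(Y)\le e^{\kappa B}$.
2. For $0<\varepsilon\le1/2$, the probe output can be sampled to total variation error $2\varepsilon$ from one message about $z$ of $\kappa B/\ln2+O(\log(1/\varepsilon))$ bits.

*Proof.* See Appendix C. ∎

Now let the data come from an unknown member $P$ of a finite family $\mathcal P$. For a reference $Q$, let $\mathsf C_Q$ be the channel that picks a uniform position $i$, probes it with all $Q_j=Q$, and returns $(i,Y)$. Theorem 1 and Cauchy–Schwarz give

$$\operatorname{TV}\big(\mathsf{Run}(P),\mathsf{Run}(Q)\big)\le N\sum_i\Delta_i=N^2\operatorname{TV}(\mathsf C_QP,\mathsf C_QQ). \tag{3}$$

Thus either $Q$ can stand in for the real data, or short messages reveal that it cannot. Algorithm 1 uses this alternative repeatedly.

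> **Algorithm 1.** Input: a family $\mathcal P$ and a tolerance $\alpha$. Initialise $\mathcal V=\mathcal P$.
>
> 1. Let $Q$ be the uniform mixture of $\mathcal V$.
> 2. For each $P'\in\mathcal P$, choose an event $E_{P'}$ that maximises $\mathsf C_QP'(E)-\mathsf C_QQ(E)$.
> 3. Using messages from fresh examples, compute an estimate $\hat\pi(E)$ of $\mathsf C_QP(E)$ to within $\alpha$ for each of these events.
> 4. If $\hat\pi(E)\le\mathsf C_QQ(E)+4\alpha$ for all of them, run the trainer on synthetic examples from $Q$ and return its transcript.
> 5. Otherwise choose a violating event $E$. Delete every $P'$ with $\mathsf C_QP'(E)<\hat\pi(E)-\alpha$ from $\mathcal V$, and return to step 1.

**Theorem 2 (Self-influence is communication).** Let $0<\delta\le1/2$.

**(a)** Fix a finite family $\mathcal P$ with $|\mathcal P|\ge2$, and a trainer with $N$ examples and budget $B$. There is a $b$-bit protocol with

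$$b=\frac{\kappa B}{\ln 2}+O\Big(\log\frac N\delta\Big)$$

whose output is within total variation $2\delta$ of $\mathsf{Run}(P)$ for every $P\in\mathcal P$. It uses $\operatorname{poly}(N/\delta)\log^2|\mathcal P|$ examples.

**(b)** Every $b$-bit protocol on $N$ examples can be simulated to total variation error $\delta$ by a trainer with $N$ examples and budget $8\ln(2^bN/\delta)$.

*Proof.* See Appendix C. ∎

For tasks with polynomial description length $\log|\mathcal P|$, this determines the self-influence needed to learn from polynomially many examples, up to a constant factor and a logarithmic term.

## 4 Applications

**Sparse parities.** Let $x$ be uniform on $\{\pm1\}^n$ with $n\ge2$, and let $s$ be a uniformly random $r$-subset of $[n]$, where $1\le r\le n$. Let $P_s$ be the law of $(x,y)$ with $y=\prod_{j\in s}x_j$. The order $r$ sets the difficulty and leaves the input distribution unchanged. A trainer *succeeds* if it outputs a predictor with accuracy at least $3/4$ on $P_s$.

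**Theorem 3.** Suppose a trainer has $N$ examples from $P_s$. It may also have any number of further independent examples whose laws do not depend on $s$.

**(a)** For every $B\ge0$ and integer $0\le m\le N$, the probability that it succeeds while at most $m$ of the $N$ examples have self-influence above $B$ is at most

$$2(2N)^{m+2}\left(\frac{e(r+2\kappa B)}{n}\right)^{r/2}.$$

**(b)** If $N\ge\lceil r\log_2n\rceil+5$, some trainer succeeds with probability at least $0.9$ and has budget

$$O\big(n(\log n/N)^{1/r}+r+\log N\big).$$

*Proof.* See Appendix D. ∎

Taking $m=0$, success with probability $1/2$ at self-influence at most $B$ requires

$$r+2\kappa B\ge\frac ne\,(4N)^{-4/r}. \tag{4}$$

Let $N=\operatorname{poly}(n)$ and $r\le\sqrt n$. Then (4) gives $B\ge n^{1-o(1)}$ as soon as $r\to\infty$, and $B=\Omega(n)$ when $r\ge\log n$.

These bounds lie beyond the reach of statistical queries. Simulating $b$-bit messages by such queries costs a factor exponential in $b$, while $n^r$ queries suffice for this task. That route can therefore certify only $b=O(r\log n)$.

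**Difficulty without rarity.** Consider a dataset with $N$ examples at each of several orders $r$, with an independent secret for each order. All levels are equally frequent and have the same input distribution. Theorem 3 applies to each level separately, so the self-influence needed within level $r$ is $n/N^{\Theta(1/r)}$, up to the lower-order terms above. In this setting, difficulty forces self-influence, as Kaissis et al. (2026) suggested.

**Looped transformers.** Suppose that the recurrent body of a looped transformer is trained by Langevin dynamics. The conservation identity of Kaissis et al. (2026) reads $\operatorname{TracIn}(z,z)=\sum_{t\le\tau}\mathcal I_t(z,z)$, where $\mathcal I_t$ is the influence at loop step $t$. By (2), learning parities of order $\lceil\log n\rceil$ from polynomially many examples requires some example with

$$\sum_{t=1}^{\tau}\mathcal I_t(z,z)=\Omega(\sigma^2n).$$

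No choice of width, loop horizon or training time lowers this bound.

**Self-influence and memorisation.** Take $r=\lceil\log n\rceil$ and $N=n^2$. By Theorem 2(b), a trainer can read every example, with total error probability $2^{-n}$, and output a consistent parity. It finds the target with probability $1-2^{-\Omega(n)}$, with or without any one example. Its leave-one-out memorisation scores (Feldman & Zhang, 2020) are therefore exponentially small in expected absolute value. Yet every trainer that succeeds with constant probability needs self-influence $\Omega(n)$.

The requirement comes from the use of noisy gradient sums. An unrestricted learner solves the same task with $\varepsilon$-differential privacy from $O(r\log n/\varepsilon)$ examples, for $\varepsilon\le1$ (Kasiviswanathan et al., 2011).

**Single-index models.** The lower bound does not depend on Boolean structure. Let $x$ and $\theta$ be independent and uniform on the unit sphere of $\mathbb R^n$. Under $P_\theta$, the label $y\in\{\pm1\}$ has conditional mean $F(\langle\theta,x\rangle)$. Under $Q$, the label is uniform and independent of $x$.

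**Theorem 4.** Suppose that $x\mapsto F(\langle\theta,x\rangle)$ is orthogonal to all polynomials of degree below $r$, where $r\ge1$. Consider a trainer with $N$ examples and budget $B$, and put $\beta=e(r+1+3\kappa B)/n$. If $\beta\le1/2$, then

$$\mathbb E_\theta\operatorname{TV}\big(\mathsf{Run}(P_\theta),\mathsf{Run}(Q)\big)\le2N^2\beta^{r/2}.$$

*Proof.* See Appendix D. ∎

When $r+B\ll nN^{-4/r}$, the entire run is thus indistinguishable from a run on random labels.

## 5 Discussion and future work

Under Gaussian noise, the self-influence that a task requires is the number of bits that must be read from its examples. This can be far larger than what the final model retains.

**Limitations.** Our results need Gaussian noise and do not cover exact, noiseless gradient descent. They concern self-influence summed over all steps, which sparse checkpoints only approximate. The lower bounds apply to the most influential examples and to a hidden target, so they do not predict the medians measured on Sudoku. The upper bounds use specially designed update maps, and Algorithm 1 is not computationally efficient.

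**Future work.** We do not know whether the factor $9$ can be reduced to $1+o(1)$. The exponent in Theorem 3 also remains open between $1/r$ and $4/r$. Finally, restricting the architecture might reveal which loop steps have to carry the required influence.

## Impact Statement

This work is theoretical. It shows that high self-influence can be forced by the task, so it should not by itself be taken as evidence that a released model retains an example.

## A Extended Related Work

**Necessity of memorisation.** Feldman (2020), Brown et al. (2021) and Feldman et al. (2025) prove lower bounds that hold for all learners and arise from scarce data. Our bounds concern noisy gradient training, and they persist when the data determine the target many times over. Pensia et al. (2018) bound the information acquired by noisy training in terms of update norms. We ask how large those norms must be.

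**Power of gradient methods.** Abbe & Sandon (2020) and Abbe et al. (2021) show that precise gradients can simulate arbitrary learners, whereas coarse gradients on large batches reduce to statistical queries. Theorem 2 places no condition on batch size and covers every level of self-influence. Its lowest level, $b=O(\log N)$, corresponds to statistical queries by Steinhardt et al. (2016).

**Noisy aggregation.** The closest work is in differential privacy. Cheu & Ullman (2021) use a hybrid argument for one-pass pan-private algorithms and robust shuffle protocols. Asi et al. (2026) prove selection lower bounds for Gaussian aggregation, using a local simulation with $N$ times the budget. Theorem 1 permits unlimited adaptive reuse of the data and loses only a constant factor in the budget.

**Tools.** The Gaussian sufficiency identity (5) is classical and also underlies stochastic localisation (El Alaoui & Montanari, 2022). Our contribution is the choice of side observations that makes it apply to all examples at once. Lemma 1 combines the Rényi calculation for sampled Gaussians (Mironov et al., 2019) with compression by rejection sampling (Harsha et al., 2007). Algorithm 1 combines the reference-distribution method of Feldman (2017) with tests in the style of Yatracos (1985). Bounding one message by hypercontractivity follows Gavinsky et al. (2007). Kol et al. (2017) prove related memory bounds for sparse parities.

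## B Proof of Theorem 1

Let $\gamma_t$ be the density of $\mathcal N(0,tI_{Kp})$. Let $\zeta_j$ consist of $z_j$ and its $K$ coins. Then $\mathbf G_j$ is a function $\mathbf G_j(A,\zeta_j)$ whose $k$-th block depends on $A$ only through $\omega$ and $\mathbf a_1,\dots,\mathbf a_{k-1}$. By the chain rule, given $\omega$ and all $\zeta_j$, the stacked vector $\mathbf a$ has density

$$\gamma_1\Big(\mathbf a-\sum_j\mathbf G_j(A,\zeta_j)\Big).$$

Below, densities use Lebesgue measure for Euclidean variables and the respective laws for $\omega$ and the $\zeta_j$.

**Step 1: extend the transcript.** With fresh standard Gaussians $W_0,\dots,W_N$, put

$$\mathbf v_0=\xi+W_0/\sqrt2,\qquad \mathbf v_j=\mathbf G_j+W_j/\sqrt6\quad(1\le j\le N).$$

Let $X=(A,\mathbf v_0,\dots,\mathbf v_N)$. In *hybrid $i$*, the examples $j\le i$ come from $P_j$ and the others from $Q_j$. Let $p_i$ be the density of $X$ in hybrid $i$. It suffices to bound $\operatorname{TV}(p_0,p_N)$.

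**Step 2: separate one example from the rest.** Fix $i$ and define

$$\mathbf o=\mathbf a-\sum_{j\ne i}\mathbf G_j,\qquad U=\mathbf v_0+3\mathbf v_i,\qquad V=\tfrac12(\mathbf o-\mathbf v_0+\mathbf v_i).$$

Here $\mathbf o$ is a function of $A$ and $\zeta_{-i}=(\zeta_j)_{j\ne i}$, while $U$ is a function of $X$ alone. Since $\mathbf o=\mathbf G_i+\xi$,

$$U=\mathbf o+2\mathbf G_i+\Big(\tfrac{W_0}{\sqrt2}+\tfrac{3W_i}{\sqrt6}\Big),\qquad V=\mathbf G_i+\tfrac12\Big(\tfrac{W_i}{\sqrt6}-\tfrac{W_0}{\sqrt2}\Big).$$

The two noise terms have coordinate variances $2$ and $1/6$. Their covariance is $\tfrac12(\tfrac36-\tfrac12)=0$, so they are independent.

Write $\mathbf v_{-i}=(\mathbf v_j)_{j\notin\{0,i\}}$ and $\Omega=(A,\zeta_{-i},\mathbf v_{-i},U,V)$. This determines $X$, because $4\mathbf v_i=U+2V-\mathbf o$ and $\mathbf v_0=U-3\mathbf v_i$. Given $\zeta_i$, the density of $\Omega$ is

$$\gamma_1(\mathbf o-\mathbf G_i)\,\gamma_2(U-\mathbf o-2\mathbf G_i)\,\gamma_{1/6}(V-\mathbf G_i)\prod_{j\notin\{0,i\}}\gamma_{1/6}(\mathbf v_j-\mathbf G_j).$$

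Completing the square gives

$$\gamma_1(\mathbf o-\mathbf G_i)\,\gamma_2(U-\mathbf o-2\mathbf G_i)=\gamma_{2/3}(\mathbf o-U/3)\,\gamma_3(U-3\mathbf G_i). \tag{5}$$

For $R\in\{P_i,Q_i\}$, define

$$f_R(A,U,V)=\mathbb E\big[\gamma_3(U-3\mathbf G_i(A,\zeta_i))\,\gamma_{1/6}(V-\mathbf G_i(A,\zeta_i))\big],$$

where the expectation is over $z_i\sim R$ and its coins, with $A,U,V$ held fixed. When $z_i\sim R$, the density of $\Omega$ is therefore

$$\Big[\gamma_{2/3}(\mathbf o-U/3)\prod_{j\notin\{0,i\}}\gamma_{1/6}(\mathbf v_j-\mathbf G_j)\Big]\,f_R(A,U,V). \tag{6}$$

The bracket involves neither $R$ nor $V$. Integrating it over $\zeta_{-i}$ and $\mathbf v_{-i}$ leaves a function $c(A,U)$. The laws of the other examples enter only through $c$.

**Step 3: bound one replacement.** Put $T=(A,U)$ and

$$\rho(T)=\frac{\int(f_{Q_i}-f_{P_i})_+\,dV}{\int f_{Q_i}\,dV}.$$

The denominator is positive, and $\rho$ does not depend on the laws of the other examples. Let $\bar p_j$ be the density of $T$ in hybrid $j$.

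Hybrids $i-1$ and $i$ differ only in $R$, and $X$ is a function of $\Omega$. Hence (6) gives, for every measurable set $C$,

$$\int_{\{T\in C\}}(p_{i-1}-p_i)_+\le\int_C c\int(f_{Q_i}-f_{P_i})_+\,dV=\int_C\rho\,\bar p_{i-1}. \tag{7}$$

Now apply (6) with all other examples drawn from their reference distributions. It shows that $\int\rho\,\bar p_0$ is the total variation distance between the laws of $(A,U,V)$ under $z_i\sim Q_i$ and under $z_i\sim P_i$. In either case, this triple has the same law as the following function of the probe output:

$$\Big(A,\ \ \mathbf o^{(1)}+\mathbf o^{(2)}+\mathbf o^{(3)},\ \ \tfrac16\sum_{l=4}^9\mathbf o^{(l)}\Big).$$

Therefore

$$\int\rho\,\bar p_0\le\Delta_i. \tag{8}$$

**Step 4: sum the replacements.** Define

$$\varepsilon_i=\int\min\{p_0,(p_{i-1}-p_i)_+\},\qquad \delta_i=\sum_{j\le i}\varepsilon_j,\qquad\delta_0=0.$$

Pointwise, $(p_0-p_i)_+$ is at most both $p_0$ and $\sum_{j\le i}(p_{j-1}-p_j)_+$. The map $t\mapsto\min\{p_0,t\}$ is subadditive on $[0,\infty)$, so $\operatorname{TV}(p_0,p_i)\le\delta_i$.

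To bound $\varepsilon_i$, apply (7) on $C=\{\rho\bar p_{i-1}\le\bar p_0\}$, and bound the minimum by $p_0$ elsewhere. This gives

$$\varepsilon_i\le\int\min\{\bar p_0,\rho\bar p_{i-1}\}.$$

Let $h=(\bar p_{i-1}-\bar p_0)_+$, so that $\int h\le\delta_{i-1}$. Then

$$\min\{\bar p_0,\rho\bar p_{i-1}\}\le\rho\bar p_0+\min\{\bar p_0,\rho h\}\le\rho\bar p_0+\sqrt{\rho\bar p_0\,h}.$$

By (8) and Cauchy–Schwarz, $\varepsilon_i\le\Delta_i+\sqrt{\Delta_i\delta_{i-1}}$. Hence $\sqrt{\delta_i}\le\sqrt{\delta_{i-1}}+\sqrt{\Delta_i}$, and summing over $i$ proves the theorem. ∎

## C Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1, part 1.** Under $\nu$, let the seed, the other examples and their coins have their usual laws, and let the nine copies be independent standard Gaussians. Write $q=q_{k,i}$ and $g=g_{k,i}(z)$. For fixed $z$, both are determined by the part of $Y$ that precedes step $k$. Since the coin $u_{k,i}$ is fresh, $L=\prod_k\lambda_k$ with

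$$\lambda_k=1-q+q\exp\Big(\Big\langle g,\sum_{l=1}^9\mathbf o_k^{(l)}\Big\rangle-\tfrac92\|g\|^2\Big).$$

Conditionally on the past,

$$\mathbb E_\nu\lambda_k^2=1+q^2\big(e^{9\|g\|^2}-1\big)\le e^{\kappa q^2\|g\|^2}.$$

The inequality is immediate for $q\in\{0,1\}$. Otherwise it follows from $e^{9t}-1\le\kappa t$ for $0\le t\le\Gamma^2$. Thus

$$\prod_{j\le k}\lambda_j^2\exp\big(-\kappa q_{j,i}^2\|g_{j,i}(z)\|^2\big)$$

is a nonnegative supermartingale starting at $1$. Since $S_i(z)\le B$, we obtain $\mathbb E_\nu L^2\le e^{\kappa B}$.

**Part 2.** Put $\Lambda=e^{\kappa B}/\varepsilon$ and $M=\lceil2\Lambda\ln(1/\varepsilon)\rceil$. Draw independent $Y_1,\dots,Y_M\sim\nu$. Accept $Y_j$ with probability $\min\{L(Y_j,z),\Lambda\}/\Lambda$. The message is the first accepted index, or $1$ if there is none. All the randomness can be drawn before seeing $z$.

Because $(L-\Lambda)_+\le L^2/\Lambda$, we have $\int\min\{L,\Lambda\}\,d\nu\ge1-\varepsilon$. An accepted sample has density at least $\min\{L,\Lambda\}$, so its law is within $\varepsilon$ of the target. The probability that nothing is accepted is at most $e^{-M/(2\Lambda)}\le\varepsilon$. The index takes $\lceil\log_2M\rceil$ bits, as claimed. ∎

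**Proof of Theorem 2(a).** Put $\alpha=\delta/(5N^2)$. Run Algorithm 1 for at most $H=1+\lfloor\alpha^{-1}\ln|\mathcal P|\rfloor$ rounds. Return an arbitrary transcript if it has not stopped by then or if $\mathcal V$ becomes empty.

In step 3, apply Lemma 1 with $\varepsilon=\alpha/4$ to each of $\lceil2\alpha^{-2}\ln(2|\mathcal P|H/\delta)\rceil$ fresh examples, and take empirical frequencies. Compression biases each frequency by at most $\alpha/2$. By Hoeffding's inequality, with probability at least $1-\delta$, all estimates in all rounds are accurate to $\alpha$. Assume this event. The true distribution $P$ is then never deleted.

Suppose a round reaches step 5, and put $\mu=\mathsf C_QQ(E)$. This is the average of $\mathsf C_QP'(E)$ over $P'\in\mathcal V$. Every survivor has $\mathsf C_QP'(E)>\mu+3\alpha$. By Markov's inequality, the surviving fraction is at most

$$\frac{\mu}{\mu+3\alpha}\le\frac1{1+3\alpha}\le e^{-\alpha}.$$

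The algorithm therefore stops within $H$ rounds.

When it stops, the test on $E_P$ gives $\operatorname{TV}(\mathsf C_QP,\mathsf C_QQ)\le5\alpha$. By (3), $\mathsf{Run}(Q)$ is within $\delta$ of $\mathsf{Run}(P)$. The total error is at most $2\delta$. The bounds on the message length and the number of examples follow from the choices above.

**Proof of Theorem 2(b).** Put the protocol's randomness in the seed, and let $B=8\ln(2^bN/\delta)$. Fix $2^b$ codewords of norm $\sqrt B$ with pairwise distances at least $\sqrt B$, for instance orthogonal ones.

At step $i$, only example $i$ participates, and $g_{i,i}(z)$ is the codeword of its message. The trainer decodes $\mathbf a_i$ to the nearest codeword. A given wrong codeword is preferred to the correct one with probability at most $e^{-B/8}$. All messages are therefore decoded correctly except with probability $N2^be^{-B/8}=\delta$. ∎

## D Proofs of Theorems 3 and 4

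Let $x$ be uniform on the cube or the sphere, and let $Q$ attach an independent uniform label. Let $\Pi_j$ be the projection onto the degree-$j$ parities or the degree-$j$ spherical harmonics, respectively.

We use hypercontractivity: for $t\ge2$, every $f$ in the range of $\Pi_j$ satisfies $\|f\|_t\le(t-1)^{j/2}\|f\|_2$. This is due to Bonami (1970) on the cube and Beckner (1992) on the sphere.

Fix a position $i$ with $Q_i=Q$ that satisfies the hypothesis of Lemma 1. Define $\psi_Y(x)=\mathbb E_y[y\,L(Y,(x,y))]$, with $y$ uniform. If $P_i$ has density $1+yf(x)$ with respect to $Q$, then

$$\Delta_i=\tfrac12\int|\langle\psi_Y,f\rangle|\,d\nu(Y). \tag{9}$$

**Lemma 2.** For every $j\ge1$,

$$\int\|\Pi_j\psi_Y\|_2\,d\nu\le\Big(\frac{e(j+2\kappa B)}{j}\Big)^{j/2}.$$

*Proof.* Let $t=2+2\kappa B/j$ and $t'=t/(t-1)$. By duality, $\|\Pi_j\psi_Y\|_2\le(t-1)^{j/2}\|\psi_Y\|_{t'}$. Take norms of $L$ under $\nu\otimes Q$, so that $\|L\|_1=1$. Jensen's inequality, Hölder's inequality and Lemma 1 give

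$$\int\|\psi_Y\|_{t'}\,d\nu\le\|L\|_{t'}\le\|L\|_1^{1-2/t}\|L\|_2^{2/t}\le e^{\kappa B/t}\le e^{j/2}.$$

Multiplying the two bounds proves the claim. ∎

**Proof of Theorem 3(a).** Put $\beta=e(r+2\kappa B)/n$. Fix a set $J$ of $m$ of the $N$ positions, and apply the filter of Remark 1 to the other $N-m$. If the original trainer succeeds and none of those $N-m$ examples exceeds $B$, then the filtered trainer succeeds too.

Since $dP_s/dQ\le2$, the filtered trainer's success probability is at most $2^m$ times its value when the examples in $J$ are drawn from $Q$. We compare this last experiment with the one in which all $N$ examples come from $Q$.

In Theorem 1, the positions in $J$ and any further examples have $P_i=Q_i$, and hence $\Delta_i=0$. At each remaining position, (9), Cauchy–Schwarz, Lemma 2 and $\binom nr\ge(n/r)^r$ give

$$\mathbb E_s\Delta_i\le\tfrac12\binom nr^{-1/2}\int\|\Pi_r\psi_Y\|_2\,d\nu\le\tfrac12\beta^{r/2}.$$

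Here we used that $\nu$ and $L$ do not depend on $s$. On average over $s$, the two experiments are therefore within total variation $\tfrac12N^2\beta^{r/2}$.

When all $N$ examples come from $Q$, the predictor is independent of $s$. By Parseval's identity, it has accuracy at least $3/4$ for at most four sets $s$. Its success probability is thus at most $4/\binom nr\le4\beta^{r/2}$.

A union bound over at most $N^m$ choices of $J$ gives

$$(2N)^m\big(4+\tfrac12N^2\big)\beta^{r/2}\le2(2N)^{m+2}\beta^{r/2}.$$

**Proof of Theorem 3(b).** Put $\lambda=\lceil r\log_2n\rceil+5$. Form $M=\lfloor N/\lambda\rfloor$ groups of $\lambda$ examples, and let

$$d=\min\Big\{n,\ \max\big\{r,\lceil en(3/M)^{1/r}\rceil\big\}\Big\}.$$

Give each group an independent uniform set of $d$ coordinates. Each example sends its label and its values on those coordinates. The protocol outputs any $r$-set that is contained in some group's set and is consistent with the first such group.

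If $d=n$, every group's set contains $s$. Otherwise each contains $s$ with probability

$$\binom dr\Big/\binom nr\ge\Big(\frac d{en}\Big)^r\ge\frac3M .$$

So $s$ is missed with probability at most $e^{-3}$. A wrong set passes its test with probability at most $2^{-\lambda}$, so some wrong set passes with probability at most $n^r2^{-\lambda}\le1/32$.

Apply Theorem 2(b) with $b=d+1$ and $\delta=0.01$. The total failure probability is below $0.1$, and the budget is $O(d+\log N)$. Since $M\ge N/(2\lambda)$, we have $d=O(r+n(\log n/N)^{1/r})$. ∎

**Proof of Theorem 4.** Let $D_j$ be the dimension of the space of degree-$j$ spherical harmonics. It is nondecreasing in $j$. Multilinear monomials are harmonic, so $D_j\ge\binom nj\ge(n/j)^j$ for $1\le j\le n$.

Expand $F_\theta=F(\langle\theta,\cdot\rangle)$ in unit-norm zonal harmonics. Its coefficients $\hat F_j$ vanish for $j<r$ and satisfy $\sum_j\hat F_j^2\le1$. The reproducing property of zonal harmonics gives

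$$\langle\psi_Y,F_\theta\rangle=\sum_{j\ge r}\hat F_j\,D_j^{-1/2}\,(\Pi_j\psi_Y)(\theta).$$

Split the sum at $j_0=r+\lceil\kappa B\rceil$, and note that $j_0/n\le\beta/e$.

By Lemma 2, the terms with $j\le j_0$ contribute to $\mathbb E_\theta\int|\langle\psi_Y,F_\theta\rangle|\,d\nu$ at most

$$\sum_{j=r}^{j_0}|\hat F_j|\,\beta^{j/2}\le\Big(\sum_{j\ge r}\beta^j\Big)^{1/2}\le\sqrt2\,\beta^{r/2}.$$

By orthogonality and Lemma 1, the remaining terms contribute at most

$$D_{j_0}^{-1/2}\int\|\psi_Y\|_2\,d\nu\le(\beta/e)^{j_0/2}e^{\kappa B/2}\le\beta^{r/2}.$$

By (9), $\mathbb E_\theta\Delta_i\le2\beta^{r/2}$ for every $i$. Inequality (3) completes the proof. ∎
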